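\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\sfx}{\mathsf{x}}
\newcommand{\sfy}{\mathsf{y}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfs}{\mathsf{s}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\labelenumi}{(\roman{enumi})}

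\title[Exactness of backward reachability]{Exactness of the Backward Reachability Approach for State-Constrained Jump Diffusions under Filippov Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 93E20, 60G44; Secondary: 49J55, 03E15}
\keywords{State constraints, stochastic target problems, jump diffusions, martingale representation, strong and weak formulations, Tsirelson's equation}

\begin{document}

\begin{abstract}
We ask when the backward reachability approach computes the value of a control problem for jump diffusions with almost sure state constraints. The known general theorems assume that an auxiliary problem has an optimal control adapted to the noise. We drop this assumption and work with Lipschitz data, nonnegative costs, a compact control set and Filippov's convexity condition. For every Brownian--Poisson noise, we construct one filtered probability space on which the noise has the martingale representation property and the approach is exact for all such problems: the reachable set is the zero-level set of the auxiliary value function, and the constrained infimum is attained when finite. We then prove that the natural filtration is exact if and only if there is no Brownian motion and the L\'evy measure is finite. For every other noise, no filtered space with separable $L^2$ is exact. Indeed, there is a smooth system with a half-space constraint whose value on each such space is infinite almost everywhere in a cube, while the approach returns zero. For these noises there is also a linear time-invariant system with a semialgebraic constraint whose value function in the natural filtration is not Borel measurable.
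\end{abstract}

\maketitle

\section{Introduction}\label{S1}

Consider a controlled jump diffusion in $\R^n$,
\begin{equation}\label{sde}
\dd x_s=f(s,x_s,u_s)\dd s+\sigma(s,x_s,u_s)\dd B_s+\int_E\chi(s,x_{s-},u_s,e)\tilde N(\dd e,\dd s),\qquad x_t=a,
\end{equation}
where $B$ is an $r$-dimensional Brownian motion and $\tilde N$ is a compensated Poisson random measure with L\'evy measure $\pi$. The cost of a control is
\begin{equation}\label{cost}
J(t,a;u)=\E\Bigl[\int_t^T l(s,x_s,u_s)\dd s+m(x_T)\Bigr].
\end{equation}
Given a closed set $\Gamma$, we call $u$ \emph{feasible} if almost surely $x_s\in\Gamma$ for all $s\in[t,T]$. The value of the state-constrained problem is
\begin{equation}\label{value}
V^{\FF}(t,a):=\inf\{J(t,a;u)\mid u\text{ is $\FF$-predictable and feasible}\}.
\end{equation}
We display the underlying stochastic basis $\FF$, because its role is the subject of this paper.

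The backward reachability approach is due to Bokanowski, Picarelli and Zidani \cite{BPZ}, and was extended to jumps by Moon \cite{Moon}. It introduces two further controls $(\alpha,\beta)$ and the variable
\[
y_T=b-\int_t^T l(s,x_s,u_s)\dd s+\int_t^T\alpha_s^\top\dd B_s+\int_t^T\!\!\int_E\beta_s(e)\tilde N(\dd e,\dd s).
\]
The \emph{backward reachable set} $\mathcal R_t^{\FF}$ consists of the pairs $(a,b)$ for which some feasible $u$ and some $(\alpha,\beta)$ give $y_T\ge m(x_T)$ almost surely. The \emph{auxiliary value function}, computed in the natural filtration $\FF^0$ of the noise, is
\begin{equation}\label{W}
W(t,a,b):=\inf_{u,\alpha,\beta}\E\Bigl[(m(x_T)-y_T)^++\int_t^T d(x_s,\Gamma)\dd s\Bigr].
\end{equation}
Problem \eqref{W} has no state constraint, so it can be treated by a Hamilton--Jacobi--Bellman (HJB) equation without any controllability condition. The approach rests on the identities
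\begin{equation}\label{levelset}
\mathcal R_t^{\FF}=\{(a,b)\mid W(t,a,b)=0\},\qquad
V^{\FF}(t,a)=\widehat V(t,a):=\inf\{b\ge0\mid W(t,a,b)=0\}.
\end{equation}
In \cite{BPZ} and \cite[Theorem 3.2]{Moon}, they are proved under the hypothesis that the infimum in \eqref{W} is attained. Some convexity is needed to remove this hypothesis, as the example $\dot x=u\in\{-1,1\}$, $\Gamma=\{0\}$ shows. The natural candidate is Filippov's condition (Assumption \ref{A2}), which asks for no convexity in the state. Throughout, the data are Lipschitz, the costs are nonnegative and the control set is compact (Assumption \ref{A1}).

Our first main result is that the hypothesis can be removed on a suitable basis (see Theorem \ref{T1}). For every noise there is one basis $\FF^*$, independent of the problem, on which $(B,\tilde N)$ has the martingale representation property and \eqref{levelset} holds for all data satisfying Filippov's condition. The control may enter $f$, $\sigma$ and $\chi$. The representation property is the tool by which \cite{BPZ,Moon} produce $(\alpha,\beta)$, and adding independent randomness to the filtration destroys it.

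Our second main result determines when a smaller basis suffices (see Corollary \ref{C1}). Call a basis \emph{exact} if $V^{\FF}=\widehat V$ for all data satisfying Assumptions \ref{A1} and \ref{A2}. Then
\begin{equation}\label{dich}
\begin{aligned}
\FF^0\text{ is exact}&\iff\text{some basis with separable $L^2$ is exact}\\
&\iff r=0\text{ and }\pi(E)<\infty.
\end{aligned}
\end{equation}
Thus, in the presence of a Brownian motion or of infinitely many jumps, no Borel probability on a Polish space will do, whatever extra noise it carries. The failure occurs with control in the drift only. It can affect almost every point of a cube, with smooth coefficients and $\Gamma$ a half-space (see Theorem \ref{T2}). On $\FF^0$ it cannot be cured by using another continuous function in place of $W$: one linear time-invariant system with a semialgebraic constraint has every analytic subset of $[0,1]$ as a section of its set of feasible initial states (see Theorem \ref{T3}).

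The level-set treatment of state constraints was developed for deterministic systems in \cite{ABZ}. In the stochastic case, the existence hypothesis is verified in \cite[Appendix A]{BPZ} and \cite[Appendix C]{Moon} under convexity in the state variable. Without the hypothesis, Germain, Pham and Warin \cite{GPW} obtain two-sided bounds, and equality for linear-convex models, in a mean-field setting. If the basis may be chosen together with the control (the weak formulation), Filippov's condition yields optimal controls \cite{ENJ,HL}. For unconstrained problems the weak and strong values agree \cite{EKT}; under equality constraints in expectation this was left open in \cite[Section 3.3]{PTZ}. Problems with no optimal control adapted to the noise appear in \cite[Section 5.1]{WZ}, where the drift-control example is path dependent. In \cite{CR}, the optimal equation has no strong solution, but the two values still agree. Non-Borel values are classical in discrete time for Borel data \cite{Bl}. Very rich bases on which existence theorems hold are known from nonstandard analysis \cite{HK,Cu}; these carry noises independent of the given one, so the representation property fails there.

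To prove the first result, we identify a weak control with its conditional law given the noise, as in \cite{JM}. By Choquet's theorem, a feasible control can be replaced, at no extra cost, by one whose conditional law is an extreme point. Decomposition into extreme laws, and the link between extremality and martingale representation, are due to Jacod and Yor \cite{JY}. Our key step is that any extreme law can be adjoined to any basis with the representation property without losing that property (Lemma \ref{Lstep}). Transfinite recursion then adjoins them all.

For the second result, we use the state constraint to force a discrete Tsirelson equation \cite{Ts,Yor} for a sequence of signs. Different initial states force different equations, whose solutions are a fixed distance apart in $L^2$. A separable basis can therefore serve only countably many of them. For the statement on analytic sets, we store symbol sequences in real coordinates, as in \cite{Moore}, and describe $G_\delta$ sets by recurrence conditions, as in \cite{La}.

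Section \ref{S2} fixes the notation and the assumptions. Section \ref{S3} constructs $\FF^*$ and proves \eqref{levelset} on it. Section \ref{S4} states the two counterexamples and derives \eqref{dich}, and Section \ref{S5} constructs them. Three appendices contain the proofs of auxiliary lemmas.

\section{Notation and Problem Statement}\label{S2}

\subsection{Notation}
Fix $T>0$, an integer $r\ge0$, and a L\'evy measure $\pi$ (possibly zero) on a Borel subset $E$ of a Euclidean space with $0\notin E$. We write $d(x,\Gamma)$ for the Euclidean distance, and use $\mathbb N=\{0,1,\dots\}$, $\inf\emptyset=\infty$ and $\sgn0=1$.

A \emph{basis} $\FF$ is a probability space $(\Omega,\F_T,\PP)$ with a filtration $(\F_s)_{s\le T}$ satisfying the usual conditions, together with a \emph{noise} $(B,N)$. This means that $B$ is an $r$-dimensional Brownian motion, $N$ is an independent Poisson random measure with intensity $\pi(\dd e)\dd s$, both are adapted, and their increments after $s$ are jointly independent of $\F_s$. The integrands $\alpha$ and $\beta$ are always predictable and square integrable.

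Every basis contains the augmented natural filtration $\FF^0=(\F^0_s)$ of the noise. We identify it with the \emph{natural basis} on the canonical Polish space $\Omega^0$. Independence of the increments gives
\begin{equation}\label{immersion}
\E[\xi\mid\F^0_T]=\E[\xi\mid\F^0_s],\qquad\xi\in L^1(\F_s).
\end{equation}

\begin{definition}
A basis is \emph{separable} if $L^2(\F_T)$ is separable. It has the \emph{martingale representation property} (MRP) if every $\xi\in L^2(\F_T)$ has the form
\[
\xi=\E\xi+\int_0^T\alpha_s^\top\dd B_s+\int_0^T\!\!\int_E\beta_s(e)\tilde N(\dd e,\dd s).
\]
\end{definition}

The natural basis is separable and has the MRP \cite[Theorem 5.3.5]{Ap}. We use the following case of the Jacod--Yor theorem (\cite{JY}, \cite[Theorem III.4.29]{JS}): \emph{if $\PP$ is an extreme point of the set of probabilities on $\F_T$ under which $(B,N)$ is a noise for $(\F_s)$, then the basis has the MRP.}

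\subsection{Problem Statement}
A control is a predictable process with values in $U$. Initial times satisfy $t<T$.

\begin{assumption}\label{A1}
$U$ is a nonempty compact subset of a Euclidean space, and $\Gamma\subset\R^n$ is nonempty and closed. The functions $f$, $\sigma$, $l$, $m$ are continuous, and the Borel function $\chi$ is continuous as a map from $[0,T]\times\R^n\times U$ to $L^2(\pi;\R^n)$. These five maps are Lipschitz in $x$, uniformly in $(s,u)$, and $l,m\ge0$.
\end{assumption}

Let $\nu(s,x,u)$ be the image of $\pi$ under $\chi(s,x,u,\cdot)$, restricted to $\R^n\setminus\{0\}$.

\begin{assumption}[Filippov's condition]\label{A2}
For every $(s,x)$, the following set is convex:
\[
\bigl\{\bigl(f(s,x,u),\ \sigma\sigma^\top(s,x,u),\ \nu(s,x,u),\ l(s,x,u)+c\bigr)\bigm| u\in U,\ c\ge0\bigr\}.
\]
\end{assumption}

For example, Assumption \ref{A2} holds if $U$ is convex, $f$ and $\sigma\sigma^\top$ are affine in $u$, $l$ is convex in $u$, and $\chi$ does not depend on $u$.

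For fixed $(t,a)$, put
\[
\tilde J(u)=\int_t^T l(s,x_s,u_s)\dd s+m(x_T),\qquad \tilde D(u)=\int_t^T d(x_s,\Gamma)\dd s,
\]
and let $J(u)$ and $D(u)$ be their expectations. The paths are right continuous and almost surely do not jump at $T$, so $u$ is feasible if and only if $D(u)=0$. The usual Gronwall estimates give $\E\sup_s|x_s|^2\le C(1+|a|^2)$ and Lipschitz dependence on $a$ in $L^2$. With dominated convergence they also give
\begin{equation}\label{cont}
u^k\to u\text{ in }L^2(\PP\otimes\dd s)\quad\Longrightarrow\quad\tilde J(u^k)\to\tilde J(u),\quad\tilde D(u^k)\to\tilde D(u)\text{ in }L^1.
\end{equation}
A control is \emph{simple} if, on each cell $(s_i,s_{i+1}]$ of a deterministic finite partition, it equals an $\F_{s_i}$-measurable variable with finitely many values. Simple controls are dense in the set of controls.

\section{An Exact Basis with the Martingale Representation Property}\label{S3}

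We first describe the zero-level set of $W$ by penalization. We then construct $\FF^*$ and identify its backward reachable sets.

\subsection{Zero-Level Set of $W$}
The next lemma is standard; a proof is in Appendix \ref{AppA}.

\begin{lemma}\label{Lpen}
Suppose that Assumption \ref{A1} holds, and let $\lambda\ge0$. Let $V_\lambda(t,a)$ be the infimum of $J+\lambda D$ over the controls adapted to the increments of the noise after $t$. Then every control $u$ on every basis satisfies
\[
\E[\tilde J(u)+\lambda\tilde D(u)\mid\F_t]\ge V_\lambda(t,a)\quad\text{a.s.}
\]
\end{lemma}

\begin{lemma}\label{Lzero}
Suppose that Assumption \ref{A1} holds. Then $\widehat V=\sup_\lambda V_\lambda$, and $W(t,a,b)=0$ if and only if $b\ge\widehat V(t,a)$. Moreover, every feasible control on every basis satisfies
\begin{equation}\label{lower}
\E[\tilde J(u)\mid\F_t]\ge\widehat V(t,a)\quad\text{a.s.}
\end{equation}
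In particular, $\widehat V\le V^{\FF}\le V^{\FF^0}$.
\end{lemma}

\begin{proof}
We have $\E[m(x_T)-y_T]=J(u)-b$. If $W(t,a,b)=0$, Jensen's inequality gives controls with $(J(u^k)-b)^+\to0$ and $D(u^k)\to0$. By Lemma \ref{Lpen}, $V_\lambda(t,a)\le b$ for all $\lambda$.

Conversely, suppose that $V_\lambda(t,a)\le b$ for all $\lambda$. Choose $u^\lambda$, adapted to the increments after $t$, with $J(u^\lambda)+\lambda D(u^\lambda)\le b+1/\lambda$. Since $J\ge0$, we have $D(u^\lambda)\to0$ as $\lambda\to\infty$. Martingale representation of $\tilde J(u^\lambda)$ in the filtration of these increments gives $(\alpha,\beta)$ with
\[
m(x_T)-y_T=J(u^\lambda)-b\le1/\lambda.
\]
Hence $W(t,a,b)=0$. This proves the first two assertions, and \eqref{lower} follows from Lemma \ref{Lpen} as $\lambda\to\infty$.
\end{proof}

Under Filippov's condition, the lower bound is attained on a basis that depends on the problem. This is the classical compactness method of \cite{ENJ,HL}; see Appendix \ref{AppC}.

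\begin{lemma}\label{Lweak}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and that $\widehat V(t,a)<\infty$. Then some basis carries a feasible control with $J(u)=\widehat V(t,a)$.
\end{lemma}

\subsection{Extension of a Basis via Extreme Causal Kernels}
Let $\Q$ be the compact metric space of $1$-Lipschitz paths $q:[0,T]\to\R$ with $q_0=0$, and let $\Q_s$ be the $\sigma$-field generated by the path up to time $s$. All controls will be encoded in this one space.

A Markov kernel $\mu$ from a basis $\FF$ to $\Q$ is \emph{causal} if $\mu(g):=\int g(q)\mu(\cdot,\dd q)$ is $\F_s$-measurable whenever $g$ is bounded and $\Q_s$-measurable. It suffices to check this for continuous $g$. Let $\C(\FF)$ be the set of causal kernels modulo almost sure equality, with the topology generated by the maps
\[
\mu\mapsto\E[\xi\mu(g)],\qquad\xi\in L^1(\F_T),\quad g\in C(\Q).
\]
Kernels correspond to positive unital operators from $C(\Q)$ to $L^\infty(\F_T)$, and each $L^\infty(\F_s)$ is weak-$*$ closed. By the Banach--Alaoglu and Tychonoff theorems, $\C(\FF)$ is therefore compact and convex. It is metrizable if $\FF$ is separable.

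By \eqref{immersion}, the formula $(\Pi\mu)(g)=\E[\mu(g)\mid\F^0_T]$ defines a continuous affine map
\[
\Pi:\C(\FF)\to\C(\FF^0).
\]
It is the identity on $\C(\FF^0)\subset\C(\FF)$. We say that $\FF$ \emph{realizes} $\mu^0\in\C(\FF^0)$ if it carries an adapted process $q$ with paths in $\Q$ such that $\Pi\delta_q=\mu^0$. In other words, $\mu^0$ is the conditional law of $q$ given the noise.

For $\mu\in\C(\FF)$, let $\FF\otimes\mu$ be the space $\Omega\times\Q$ with the probability $\PP\otimes\mu:=\PP(\dd\omega)\mu(\omega,\dd q)$ and the usual augmentation of $(\F_s\otimes\Q_s)$. This is again a basis. Indeed, let $\xi$ be $\F_s$-measurable, $g$ be $\Q_s$-measurable, and $h$ be a function of the increments after $s$, all bounded. Then
\[
\E[\xi\mu(g)h]=\E[\xi\mu(g)]\,\E[h],
\]
and this independence survives augmentation because the noise is right continuous. The coordinate $q$ on $\FF\otimes\mu$ realizes $\Pi\mu$.

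\begin{lemma}\label{Lstep}
Suppose that $\FF$ has the MRP and that $\mu^0$ is an extreme point of $\C(\FF^0)$. Then there is $\mu\in\C(\FF)$ with $\Pi\mu=\mu^0$ such that $\FF\otimes\mu$ has the MRP.
\end{lemma}

\begin{proof}
The set $\Pi^{-1}(\mu^0)$ is nonempty and closed. It is a face of $\C(\FF)$, since $\mu^0$ is extreme. By the Krein--Milman theorem it contains an extreme point $\mu$ of $\C(\FF)$. Put $\bar\PP=\PP\otimes\mu$. Suppose that $\bar\PP=\frac12(\PP_1+\PP_2)$, where $(B,N)$ is a noise for the extended filtration under each $\PP_i$. By the Jacod--Yor theorem, it is enough to show that $\PP_1=\PP_2$.

Let $\xi\in L^\infty(\F_T)$ and $M_s=\E[\xi\mid\F_s]$. By the MRP of $\FF$, the process $M-\E\xi$ is a limit in $L^2(\bar\PP)$ of stochastic integrals of elementary integrands. These are $\PP_i$-martingales in the extended filtration. Since $\PP_i\le2\bar\PP$, they also converge in $L^2(\PP_i)$. Thus $M$ is a $\PP_i$-martingale in the extended filtration, starting at $\E\xi$.

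It follows first that $\E_i\xi=\E\xi$. Hence $\PP_i$ has first marginal $\PP$, and $\PP_i=\PP\otimes\mu_i$ for a kernel $\mu_i$. Next, for bounded $\Q_s$-measurable $g$,
\[
\E[\xi\mu_i(g)]=\E_i[M_Tg]=\E_i[M_sg]=\E\bigl[\E[\xi\mid\F_s]\,\mu_i(g)\bigr].
\]
As $\xi$ is arbitrary, $\mu_i(g)$ is $\F_s$-measurable. So $\mu_1,\mu_2\in\C(\FF)$ and $\mu=\frac12(\mu_1+\mu_2)$. Extremality gives $\mu_1=\mu_2$.
\end{proof}

\begin{proposition}\label{Puniv}
There is a basis $\FF^*$ with the MRP that realizes every extreme point of $\C(\FF^0)$.
\end{proposition}

\begin{proof}
Well-order the extreme points as $(\mu_\iota)_{\iota<\iota^*}$. For each ordinal $\iota\le\iota^*$, equip $\Omega^0\times\Q^\iota$ with the product $\sigma$-field and the filtration generated by the noise and the coordinate paths. We construct probabilities $\PP_\iota$ on these spaces, each having the earlier ones as marginals, such that the usual augmentation is a basis with the MRP and the coordinate of index $\iota'<\iota$ realizes $\mu_{\iota'}$.

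We start from the natural basis. A successor step is Lemma \ref{Lstep}. At a limit ordinal, Kolmogorov's extension theorem gives $\PP_\iota$, since all factors are Polish. Independence of future increments from the past can be checked on finitely many coordinates at a time, so we obtain a basis. By the It\^o isometry, the variables that admit a martingale representation form a closed subspace of $L^2(\PP_\iota)$. This subspace contains the $L^2$ spaces of all earlier stages, whose union is dense. Hence the MRP holds. The stage $\iota^*$ is the required basis.
\end{proof}

\subsection{Backward Reachable Sets on $\FF^*$}

\begin{theorem}\label{T1}
The basis $\FF^*$, which depends only on $(T,r,\pi)$ and has the MRP, has the following properties for all data satisfying Assumption \ref{A1} and all $(t,a)\in[0,T)\times\R^n$.
\begin{enumerate}
\item For every feasible control $\bar u$ on any basis, there is a feasible control $u$ on $\FF^*$ with $J(u)\le J(\bar u)$. In particular, $V^{\FF^*}\le V^{\FF}$ for every basis $\FF$.
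\item If Assumption \ref{A2} also holds, then
\[
\mathcal R_t^{\FF^*}=\{(a,b)\mid W(t,a,b)=0\},\qquad V^{\FF^*}(t,a)=\inf\{b\ge0\mid W(t,a,b)=0\},
\]
and the infimum defining $V^{\FF^*}(t,a)$ is attained whenever it is finite.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) uses no convexity. It says that the strong formulation on $\FF^*$ has the value of the weak formulation, for all problems at once.
\end{remark}

\begin{proof}[Proof of Theorem \ref{T1}]
(i) Choose Borel maps $\jmath:U\to[-1,1]$ and $\theta:[-1,1]\to U$ with $\theta\circ\jmath=\mathrm{id}$. Extend $\bar u$ by a constant before $t$, and put
\[
\bar q_s=\int_0^s\jmath(\bar u_{s'})\dd s',\qquad
u_s(q)=\theta\Bigl(\limsup_{k\to\infty}k\bigl(q_s-q_{(s-1/k)^+}\bigr)\Bigr).
\]
Then $u(q)$ is predictable for $(\Q_s)$, and $u(\bar q)=\bar u$ almost everywhere. Let $\bar\mu=\Pi\delta_{\bar q}$.

By Choquet's theorem \cite{Ph}, each point of a metrizable compact convex set is the barycenter of a probability carried by its extreme points. Let $\Lambda$ be such a probability for $\bar\mu\in\C(\FF^0)$. A monotone class argument gives
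\begin{equation}\label{choquet}
\int H\,\dd(\PP\otimes\bar\mu)=\int\Bigl(\int H\,\dd(\PP\otimes\mu)\Bigr)\Lambda(\dd\mu)
\end{equation}
for all nonnegative measurable $H$ on $\Omega^0\times\Q$.

Choose simple controls $u^k(q)$, adapted to $(\Q_s)$, such that
\[
\sum_k\int_t^T|u^k_s(q)-u_s(q)|^2\dd s
\]
is integrable under $\PP\otimes\bar\mu$. By \eqref{choquet}, it is integrable under $\PP\otimes\mu$ for $\Lambda$-almost every $\mu$. For these $\mu$, we have $u^k(q^\mu)\to u(q^\mu)$ in $L^2$, where $q^\mu$ realizes $\mu$ on $\FF^*$.

The paths of $u^k$ lie in a finite set of deterministic step functions. On the event that $u^k$ equals one of them, the state equals the solution of \eqref{sde} for that deterministic control; this follows cell by cell from the local property of stochastic integrals. The latter solution is a function of the noise alone. Hence there is one measurable function $H_k\ge0$ on $\Omega^0\times\Q$ that represents $\tilde J(u^k(q))$ for every adapted $q$ on every basis. By \eqref{cont}, \eqref{choquet} and Fatou's lemma,
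\[
\int J(u(q^\mu))\Lambda(\dd\mu)
=\int\lim_k\Bigl(\int H_k\,\dd(\PP\otimes\mu)\Bigr)\Lambda(\dd\mu)
\le\lim_kJ(u^k(\bar q))=J(\bar u).
\]
In the same way, $\int D(u(q^\mu))\Lambda(\dd\mu)\le D(\bar u)=0$. So $u(q^\mu)$ is feasible for almost every $\mu$, and its cost is at most $J(\bar u)$ on a set of positive $\Lambda$-measure.

(ii) If $\widehat V(t,a)=\infty$, then $V^{\FF^*}(t,a)=\infty$ by Lemma \ref{Lzero}. Otherwise, Lemma \ref{Lweak}, part (i) and \eqref{lower} give a feasible $u$ on $\FF^*$ with $J(u)=\widehat V(t,a)$. This proves the formula for $V^{\FF^*}$ and the attainment.

For this control, equality holds in \eqref{lower}. The MRP of $\FF^*$ therefore gives $(\alpha,\beta)$ with
\[
\tilde J(u)=\widehat V(t,a)+\int_t^T\alpha_s^\top\dd B_s+\int_t^T\!\!\int_E\beta_s(e)\tilde N(\dd e,\dd s).
\]
Then $y_T-m(x_T)=b-\widehat V(t,a)$, so $(a,b)\in\mathcal R_t^{\FF^*}$ whenever $b\ge\widehat V(t,a)$. Conversely, if $(a,b)\in\mathcal R_t^{\FF^*}$, taking expectations gives $b\ge V^{\FF^*}(t,a)=\widehat V(t,a)$. Lemma \ref{Lzero} completes the proof.
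\end{proof}

\section{Exactness on Separable Bases}\label{S4}

When the noise has only finitely many jumps and no Brownian part, the construction of Section \ref{S3} adds nothing.

\begin{lemma}\label{Lfinite}
Suppose that $r=0$ and $\pi(E)<\infty$. If $\FF$ has the MRP, then $\F_s=\F^0_s$ for all $s$.
\end{lemma}

\begin{proof}
Let $\delta(s)$ be the supremum of the squared $L^2$ distance from $\xi$ to $L^2(\F_T^0)$, over all $\F_s$-measurable $\xi$ with $|\xi|\le1$. This function is bounded and nondecreasing. For such a $\xi$, write $\xi=\E\xi+\int_0^s\!\int_E\beta\,\dd\tilde N$. At the atoms of $N$, the values of $\beta$ are the jumps of a martingale bounded by one. By compensation, $|\beta|\le2$ almost everywhere.

Let $\beta^0$ be the $\FF^0$-predictable projection of $\beta$. By \eqref{immersion}, $\beta^0_{s'}(e)=\E[\beta_{s'}(e)\mid\F^0_T]$ for almost every $(s',e)$. Comparing $\xi$ with the $\F^0_T$-measurable variable $\E\xi+\int_0^s\!\int_E\beta^0\,\dd\tilde N$ and using the isometry, we obtain
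\[
\delta(s)\le4\pi(E)\int_0^s\delta(s')\dd s'.
\]
Gronwall's lemma gives $\delta=0$, and \eqref{immersion} concludes the proof.
\end{proof}

For all other noises we have two counterexamples. In both, the control enters only the drift, and does so affinely. The system is driven by a scalar L\'evy martingale
\begin{equation}\label{L}
L=B^1\qquad\text{or}\qquad \dd L_s=\int_E\chi_0(e)\tilde N(\dd e,\dd s),\quad0\le\chi_0\in L^2(\pi),
\end{equation}
with the first choice whenever $r\ge1$. Both satisfy Assumptions \ref{A1} and \ref{A2}. An affine change of time only rescales $B$ and $\pi$, so we may choose the time interval freely.

\begin{theorem}\label{T2}
Suppose that $r\ge1$ or $\pi(E)=\infty$. There is a system
\[
\dd x_s=[f_0(s,x_s)+f_1(s)u_s]\dd s+\Sigma(s,x_{s-})\dd L_s\quad\text{in }\R^{32},
\]
with $U$ a cube, $L$ as in \eqref{L}, and smooth coefficients whose derivatives of every positive order are bounded, for which the following holds. If $l=m=0$ and $\Gamma=\{x\mid x_{32}\le\bar\zeta\}$ with any $\bar\zeta\ge1$, then:
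\begin{enumerate}
\item $\widehat V(0,a)=0$ for all $a\in[0,1]^{32}$;
\item on every separable basis, $V^{\FF}(0,a)=\infty$ for all $a\in[0,1]^{32}$ outside a countable union of hyperplanes.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T3}
Let $T=1$. There are constant matrices $A_0,A_1,A_2$, a cube $U$, a closed semialgebraic set $\Gamma\subset\R^{39}$, and costs $l=0$ and $m(x)=|x_1|$, with the following property. If $r\ge1$ or $\pi(E)=\infty$, then for some $L$ as in \eqref{L} the system
\[
\dd x_s=(A_0x_s+A_1u_s)\dd s+A_2x_{s-}\dd L_s
\]
admits, for every analytic set $A\subset[0,1]^2$, an affine map $\mathbf a:[0,1]\to\R^{39}$ such that
\[
V^{\FF^0}(0,\mathbf a(\sfx))=\inf\{\sfy\mid(\sfx,\sfy)\in A\},\qquad\widehat V(0,\mathbf a(\sfx))=0,\qquad\sfx\in[0,1].
\]
In particular, $V^{\FF^0}(0,\cdot)$ is not Borel measurable.
\end{theorem}

\begin{remark}
Since $\bar\zeta$ is arbitrary, the gap in Theorem \ref{T2} survives any bounded inflation of $\Gamma$. Theorem \ref{T3} excludes every formula of the form
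\[
V^{\FF^0}(0,a)=\inf\{b\mid\widetilde W(a,b,c)=0\text{ for some }c\in\R^k\}
\]
with $\widetilde W$ continuous, because the strict sublevel sets of the right-hand side are $\sigma$-compact. Neither theorem contradicts \cite{BPZ,Moon}: in these examples, \eqref{W} has no minimizer at the relevant points.
\end{remark}

The two theorems are proved in Section \ref{S5}. They complete the following classification.

\begin{corollary}\label{C1}
The following statements are equivalent:
\begin{enumerate}
\item $r=0$ and $\pi(E)<\infty$;
\item every basis is exact;
\item the natural basis is exact;
\item some separable basis is exact;
\item $V^{\FF^0}(0,\cdot)$ is Borel measurable for all data satisfying Assumptions \ref{A1} and \ref{A2}.
\end{enumerate}
\end{corollary}

\begin{proof}
Under (i), Lemma \ref{Lfinite} shows that $\FF^*$ is the natural filtration of its noise. So (iii) follows from Theorem \ref{T1}. Statements (ii) and (iii) are equivalent because $\widehat V\le V^{\FF}\le V^{\FF^0}$. Statement (iii) implies (iv). It also implies (v), since $\widehat V(0,\cdot)$ is the supremum of the Lipschitz functions $V_\lambda(0,\cdot)$. If (i) fails, then Theorem \ref{T2} excludes (iv) and Theorem \ref{T3} excludes (v).
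\end{proof}

\subsection*{Concluding Remarks}
Under Assumptions \ref{A1} and \ref{A2}, the zero-level set of $W$ always describes a constrained problem on a fixed basis with the MRP. With Brownian noise or infinitely many jumps, it need not describe the problem in the natural filtration, and a basis that serves all problems must be nonseparable. Our construction of $\FF^*$ uses the axiom of choice, and we have not characterized all exact bases. We have also made no attempt to minimize the dimensions in Theorems \ref{T2} and \ref{T3}.

\section{Proofs of Theorems \ref{T2} and \ref{T3}}\label{S5}

Throughout this section, $r\ge1$ or $\pi(E)=\infty$. The time interval is $[-3,2]$ for Theorem \ref{T2} and $[0,1]$ for Theorem \ref{T3}. Put $t_k=16^{-k}$ for $k\in\mathbb N$, so that a larger index means an earlier time. Divide $(t_{k+1},t_k)$ into the four intervals
\[
I_k^j=(2^{j-1}t_{k+1},2^jt_{k+1}),\qquad j=1,2,3,4,
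\]
and let $I^j=\bigcup_kI_k^j$. Fix a continuous function $\gamma\ge0$ on $[0,1]$ that is positive on $I^1$ and vanishes on $I^3\cup I^4$. Given $L$, set
\[
Z_k=\int_0^{t_k}\gamma(s)\dd L_s.
\]
This variable is already known at time $4t_{k+1}$.

\subsection{A Family of Tsirelson Equations}
The following lemma extracts independent signs from the noise. It is proved in Appendix \ref{AppB}.

\begin{lemma}\label{Lnoise}
There are a nonzero $L$ as in \eqref{L} and integers $k_1<k_2<\cdots$ such that the signs $\xi_j=\sgn(Z_{k_j}-Z_{k_{j+1}})$ satisfy
\[
|\E\xi_j|\le\tfrac12,\qquad\PP(\xi_jZ_{k_j}\le0)\le2^{-j-2},\qquad j\ge1.
\]
\end{lemma}

Note that $\xi_j$ depends only on the increments of the noise in $(t_{k_{j+1}},t_{k_j}]$. Put $S^*=\{k_1,k_2,\dots\}$. For $S\subset S^*$ and $\F_{t_k}$-measurable signs $\eta_k\in\{-1,1\}$, consider the relation
\begin{equation}\label{sign}
\eta_k=\eta_{k+1}\ \text{ if }k\notin S,\qquad\eta_k\eta_{k+1}Z_k\ge0\ \text{ if }k\in S.
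\end{equation}

\begin{lemma}\label{Lsign}\leavevmode
\begin{enumerate}
\item On any basis, suppose that $\eta$ and $\eta'$ satisfy \eqref{sign} almost surely for all $k$, with sets $S$ and $S'$ whose symmetric difference is infinite. Then $\E|\eta_{k_1}-\eta'_{k_1}|^2\ge1$.
\item On the natural basis over $[0,1]$, with $S=S^*$, every such sequence of signs almost surely violates \eqref{sign} for infinitely many $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The event $G=\{\xi_jZ_{k_j}>0\text{ for all }j\}$ has probability at least $3/4$. On $G$, for every $j$,
\[
\eta_{k_1}\eta'_{k_1}=\eta_{k_j}\eta'_{k_j}\prod_{i<j,\ k_i\in S\triangle S'}\xi_i.
\]
The signs $\xi_i$ with $i<j$ are independent of each other and of $\F_{t_{k_j}}$. So the expectation of the right-hand side tends to zero as $j\to\infty$. Hence $|\E[\eta_{k_1}\eta'_{k_1}]|\le2\PP(G^c)\le1/2$, which gives the claim.

(ii) Fix $j_0$. Let $H$ be the event that \eqref{sign} holds for all $k\ge k_{j_0}$ and that $\xi_jZ_{k_j}>0$ for all $j\ge j_0$. By the Borel--Cantelli lemma, it suffices to prove $\PP(H)=0$ for each $j_0$. Put $Y=\mathbf 1_H\eta_{k_{j_0}}$, and let $Y_j$ be the conditional expectation of $Y$ given the increments of the noise after $t_{k_j}$. On the natural basis, $Y_j\to Y$ in $L^1$.

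For $j\ge j_0$, put $\Theta_j=\eta_{k_{j+1}}\prod_{j_0\le i<j}\xi_i$. On $H$ we have $\eta_{k_{j_0}}=\Theta_j\xi_j$. Moreover, $\xi_j$ is independent of $(Y_j,\Theta_j)$. Therefore
\[
\PP(H)=\E[Y\Theta_j\xi_j]\le\E|Y-Y_j|+|\E\xi_j|\,\E|Y_j|\le\E|Y-Y_j|+\tfrac12\PP(H).
\]
Letting $j\to\infty$ gives $\PP(H)=0$.
\end{proof}

\subsection{A Semialgebraic Recursion}
We next build a recursion that imposes \eqref{sign} at all indices except certain exempt ones. Let $K=[0,1]^6\times\{-1,1\}$, and write its points as
\[
w=(\kappa,\vartheta,\sfx,\sfy,\sfp,\sfs,\eta).
\]
Here $\kappa$ and $\vartheta$ are counters, $(\sfx,\sfy)$ is a point to be tested, $\sfp$ stores the test, and $\sfs$ stores $S$.

Let $R\subset K\times K\times\R$ be the set of $(w,w',z)$ for which there are $\epsilon_1,\dots,\epsilon_5\in\{0,1\}$ such that
\[
\kappa'=\kappa/2,\qquad\sfp'=3\sfp-2\epsilon_4,\qquad\sfs'=3\sfs-2\epsilon_5,
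\]
and one of the following alternatives holds:
\begin{itemize}
\item (\emph{wait}) $\vartheta\le\kappa/2$, $(\vartheta',\sfx',\sfy')=(\vartheta,\sfx,\sfy)$, and the sign rule holds;
\item (\emph{move}) $\vartheta=\kappa$, $\vartheta'=2^{-(1+\epsilon_1+2\epsilon_2+4\epsilon_3)}\vartheta^8$, $\sfx'=2\sfx-\epsilon_1$, $\sfy'=2\sfy-\epsilon_2$, and either $\epsilon_4=1$ or the sign rule holds.
\end{itemize}
The \emph{sign rule} is $\eta=\eta'$ if $\epsilon_5=0$, and $\eta\eta'z\ge0$ if $\epsilon_5=1$. The set $R$ is closed and semialgebraic.

A \emph{run} is a sequence of $K$-valued, $\F_{t_k}$-measurable variables $w_k$ such that almost surely
\begin{equation}\label{run}
(w_k,w_{k+1},Z_k)\in R
\end{equation}
for all $k\in\mathbb N$. A $K$-valued sequence is \emph{explicit} if each $w_k$ is a Borel function of $(Z_i)_{i\ge k}$. For $P\subset\mathbb N$, put $\langle P\rangle=\sum_{k\in P}2\cdot3^{-k-1}$. For $\sfx\in[0,1]$ and $S\subset S^*$, put
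\[
K(\sfx,P,S)=\{(1,1,\sfx,\sfy,\langle P\rangle,\langle S\rangle,\eta)\mid\sfy\in[0,1],\ \eta=\pm1\}.
\]

Let us describe the solutions of \eqref{run} with $w_0\in K(\sfx,P,S)$. We have $\kappa_k=2^{-k}$. Since the coordinates must stay in $[0,1]$, step $k$ uses $\epsilon_4=\mathbf 1_P(k)$ and $\epsilon_5=\mathbf 1_S(k)$. Each move chooses a \emph{letter} $\ell=\epsilon_1+2\epsilon_2+4\epsilon_3\in\{0,\dots,7\}$. If the successive letters are $\ell_0,\ell_1,\dots$, then the moves occur exactly at the indices
\begin{equation}\label{code}
n_0=0,\qquad n_{i+1}=8n_i+1+\ell_i,
\end{equation}
because $\vartheta_k=2^{-n_{i+1}}$ for $n_i<k\le n_{i+1}$. The map $(\ell_0,\dots,\ell_{i-1})\mapsto n_i$ is a bijection from finite words to $\mathbb N$; we call $n_i$ the \emph{code} of the word.

The only restriction on the letters is that their bits $\epsilon_1$ and $\epsilon_2$ form binary expansions of $\sfx$ and $\sfy_0$. In that case we say that the letters \emph{spell} $(\sfx,\sfy_0)$. The only restriction on the signs is that \eqref{sign} holds outside the set $P\cap\{n_0,n_1,\dots\}$ of \emph{exempt} indices. Let $A_P$ be the set of points of $[0,1]^2$ spelled by some letter sequence with infinitely many exempt indices.

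\begin{lemma}\label{Lrun}\leavevmode
\begin{enumerate}
\item Every analytic subset of $[0,1]^2$ equals $A_P$ for some $P\subset\mathbb N$.
\item On the natural basis over $[0,1]$, every run with $w_0\in K(\sfx,P,S^*)$ satisfies $(\sfx,\sfy_0)\in A_P$ almost surely. Conversely, if $(\sfx,\sfy)\in A_P$, there is an explicit run with $w_0\in K(\sfx,P,S^*)$ and $\sfy_0=\sfy$.
\item On a separable basis, at most countably many $S\subset S^*$ admit a run with $w_0\in K(0,\emptyset,S)$.
\item For all $\sfx,P,S$ and $k^*\in\mathbb N$, there is an explicit sequence with $w_0\in K(\sfx,P,S)$ and $\sfy_0=0$ that satisfies \eqref{run} for all $k<k^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) An analytic set is the projection of a $G_\delta$ subset of $[0,1]^2\times\{0,1\}^{\mathbb N}$ \cite[Section 14]{Ke}. Pull this subset back by the continuous surjection that sends a letter sequence to the point it spells and its sequence of bits $\epsilon_3$. We obtain a set $\bigcap_jO_j$, where the $O_j$ are open and decreasing and $O_0$ is the whole space.

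Define the rank of a word as the largest $j$, not exceeding its length, such that its cylinder lies in $O_j$. Along the prefixes of a sequence the rank is nondecreasing. It tends to infinity exactly when the sequence lies in $\bigcap_jO_j$. It remains to let $P$ be the set of codes of the words whose rank increases at their last letter.

(ii) By Lemma \ref{Lsign}(ii), a run almost surely has infinitely many exempt indices. This is the first claim. For the converse, fix deterministic letters that spell $(\sfx,\sfy)$ with infinitely many exempt indices. They determine the first six coordinates of every $w_k$. Let $k'$ be the least exempt index with $k'\ge k$, and put
\[
\eta_k=\prod_{k\le i<k',\ i\in S^*}\sgn Z_i.
\]

(iii) For $P=\emptyset$ there are no exempt indices. Only countably many sets differ from a given one by a finite set. If uncountably many $S$ admitted a run, we could thus choose uncountably many with pairwise infinite symmetric differences. Lemma \ref{Lsign}(i) would then give an uncountable $1$-separated subset of $L^2$.

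(iv) Fix letters that spell $(\sfx,0)$, and put $\eta_k=\prod_{k\le i<k^*,\ i\in S}\sgn Z_i$. Empty products equal one.
\end{proof}

\subsection{Embedding in Continuous Time}
Let $z_s=\int_0^s\gamma\,\dd L$, and let $\bv,\bw$ be adapted $\R^7$-valued processes with $C^1$ paths on $[0,1]$. Consider the conditions
\begin{equation}\label{phase}
\begin{aligned}
&\text{on }I^1:&&s\dot\bw=2\bw;\\
&\text{on }I^2:&&s\dot\bw=2\bw,\quad\bv=\bw;\\
&\text{on }I^3:&&s\dot\bv=2\bv;\\
&\text{on }I^4:&&s\dot\bv=2\bv,\quad s\dot\bw=2\bw,\quad(\bw/s^2,\bv/s^2,z)\in R.
\end{aligned}
\end{equation}
The equation $s\dot\bw=2\bw$ says that $\bw/s^2$ is constant. Thus $\bv$ copies the old value of $\bw$ and holds it while $\bw$ changes.

\begin{lemma}\label{Lembed}\leavevmode
\begin{enumerate}
\item If \eqref{phase} holds almost surely, then $w_k=\bw(t_k)/t_k^2$ is a run, and $\bw/s^2=w_0$ on $[1/2,1]$.
\item For every explicit sequence $(w_k)$ there are such processes $\bv,\bw$ with the following properties. They vanish at time $0$ together with their derivatives, and their second derivatives are bounded by an absolute constant. We have $\bw/s^2=w_0$ on $[1/2,1]$, and \eqref{phase} holds on $(t_{k+1},t_k)$ whenever \eqref{run} holds for that $k$.
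\end{enumerate}
\end{lemma}

\begin{proof}
(i) By continuity, $\bw/s^2=w_{k+1}$ on $I_k^1\cup I_k^2$. Hence $\bv/s^2=w_{k+1}$ on $I_k^2\cup I_k^3\cup I_k^4$. On $I_k^4$ we also have $\bw/s^2=w_k$ and $z=Z_k$, which gives \eqref{run}. Finally, $I_0^4=(1/2,1)$.

(ii) Fix a smooth function $h$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $s\in[t_{k+1},t_k]$, set
\begin{align*}
\bv(s)&=s^2\bigl[w_{k+2}+h(s/t_{k+1})(w_{k+1}-w_{k+2})\bigr],\\
\bw(s)&=s^2\bigl[w_{k+1}+h(s/(4t_{k+1}))(w_k-w_{k+1})\bigr].
\end{align*}
The pieces join smoothly. They are adapted because $w_k$ is known at time $4t_{k+1}$. The second derivatives are bounded uniformly in $k$, since $s/t_{k+1}\le16$ and $K$ is bounded. The remaining properties can be read off from the formulas.
\end{proof}

Below, $U$ is a cube $[-M,M]^p$ of the appropriate dimension $p$, where $M$ is a sufficiently large absolute constant.

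\subsection{Proof of Theorem \ref{T2}}
Every closed subset of a Euclidean space is the zero set of a nonnegative smooth function that is bounded together with all its derivatives; one sums bump functions with small coefficients. Choose such a $\gamma$ on $\R$, positive exactly on $I^1$, and take $L$ and $(k_j)$ from Lemma \ref{Lnoise}. Let
\[
F=\bigcup_{\mathcal J\subset\{1,2,\dots\}}\Bigl\{\sum_{j\in\mathcal J}2^{-j}\Bigr\}\times K\bigl(0,\emptyset,\{k_j\mid j\in\mathcal J\}\bigr).
\]
This set is compact, as a continuous image of a compact product space.

Write $X=(\bv,\dot\bv,\bw,\dot\bw,z,\theta)\in\R^{30}$. Let $\mathcal Z$ be the set of $(s,X)$ that satisfy \eqref{phase} and
\[
z=0\ \text{ if }-1<s<0,\qquad(\theta,\bw/s^2)\in F\ \text{ if }\tfrac12<s<1.
\]
Each requirement is a closed condition imposed on an open set of times, so $\mathcal Z$ is closed. Let $\Phi(s,X)\ge0$ be a smooth function as above with zero set $\mathcal Z$. It vanishes for $|s|\ge1$.

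Choose smooth functions $\phi_0,\phi_1\ge0$, where $\phi_0$ is positive exactly on $(-3,-2)$ and has integral one, and $\phi_1$ is positive exactly on $(-2,-1)\cup(1,2)$. The state is $(X,\psi,\zeta)\in\R^{32}$. On $[-3,2]$, its dynamics are
\begin{equation}\label{smooth}
\begin{gathered}
\ddot\bv=u^1,\qquad\ddot\bw=u^2,\qquad\dot\theta=0,\qquad\dd z=\phi_0(s)u^3\dd s+\gamma(s)\dd L,\\
\dd\psi=[\phi_0(s)u^4+\Phi(s,X)]\dd s,\qquad\dd\zeta=\phi_1(s)\frac{\psi^2}{1+\psi^2}\dd L.
\end{gathered}
\end{equation}
The constraint is $\zeta\le\bar\zeta$.

(i) Start from a point of $[0,1]^{32}$. By time $-2$, a deterministic control steers $\bv,\dot\bv,\bw,\dot\bw,z,\psi$ to zero. Keep them there until time $0$. Choose a binary expansion of $\theta$ and the corresponding $S\subset S^*$. On $[0,1]$, apply Lemma \ref{Lembed}(ii) to the sequence of Lemma \ref{Lrun}(iv) for $(0,\emptyset,S)$. Afterwards use the zero control.

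Then $\Phi$ vanishes along the path outside $[0,t_{k^*}]$, so $0\le\psi_1\le Ct_{k^*}$. The coordinate $\zeta$ keeps its initial value until time $1$. Hence $D(u)\le Ct_{k^*}^2$, which tends to zero as $k^*\to\infty$. Thus $V_\lambda=0$ at this initial state for all $\lambda$, and Lemma \ref{Lzero} gives $\widehat V=0$.

(ii) Let $u$ be feasible on some basis. The coordinate $\psi$ is constant on $[1,2]$, so
\[
\zeta_2=\zeta_1+\frac{\psi_1^2}{1+\psi_1^2}\int_1^2\phi_1\dd L.
\]
The integral is independent of $\F_1$. It is unbounded above, being Gaussian or a compensated Poisson integral with a nonzero nonnegative integrand. Since $\zeta_2\le\bar\zeta$ almost surely, we must have $\psi_1=0$. The same argument on $[-2,-1]$ gives $\psi_{-1}=0$.

Therefore $\int_{-1}^1\Phi(s,X_s)\dd s=0$. By right continuity, $(s,X_s)\in\mathcal Z$ for all $s$. In particular, $z_s=\int_0^s\gamma\,\dd L$ on $[0,1]$, and \eqref{phase} holds. Lemma \ref{Lembed}(i) gives a run with $(\theta,w_0)\in F$.

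If $\theta$ is not a dyadic rational, this means that $w_0\in K(0,\emptyset,S(\theta))$, where $S(\theta)$ is deterministic and $\theta\mapsto S(\theta)$ is injective. On a separable basis, Lemma \ref{Lrun}(iii) leaves only countably many values of $\theta$. This completes the proof. \qed

\subsection{Proof of Theorem \ref{T3}}
We remove the dependence on time by letting the constraint generate a clock. Let $\omega$ be the smallest positive number with $2^{\mathrm i\omega}=\mathrm i$. For $s\in(0,1)$, the complex number $s^{2+\mathrm i\omega}$ lies in the $j$th open quadrant exactly when $s\in I^j$. Put
\[
\gamma(s)=(\operatorname{Im}s^{2+\mathrm i\omega})^+,
\]
and take $L$ and $S^*$ from Lemma \ref{Lnoise}. The state is
\[
x=(\tau,\dot\tau,c,\dot c,\bv,\dot\bv,\bw,\dot\bw,g,z,\bar\sfx,\bar\sfp,\bar\sfs)\in\R^{39},\qquad c\in\mathbb C.
\]
Its last three coordinates are constant, and the others obey the linear equations
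\[
\ddot\tau=0,\qquad\ddot\bv=u^1,\qquad\ddot\bw=u^2,\qquad\ddot c=u^3,\qquad\dot g=u^4,\qquad\dd z=g\,\dd L.
\]
Let $\Gamma$ be the set of states that satisfy the following requirements:
\begin{itemize}
\item $\tau\dot c=(2+\mathrm i\omega)c$, \ $|c-1|\le M|1-\tau|$, \ and \ $g=(\operatorname{Im}c)^+$;
\item if $\tau>0$ and $c$ lies in the $j$th open quadrant, then the $j$th line of \eqref{phase} holds with $s=\tau$;
\item if $\tau>1/2$, then $\bw/\tau^2\in K$ has the form $(1,1,\bar\sfx,\,\cdot\,,\bar\sfp,\bar\sfs,\,\cdot\,)$.
\end{itemize}
This set is semialgebraic, and it is closed because the premises are open. Let $m$ be the absolute value of the $\sfy$-component of $\bw$, which we list first among the coordinates. None of these data depends on the noise.

Given an analytic set $A$, choose $P$ with $A=A_P$ by Lemma \ref{Lrun}(i). Let $\mathbf a(\sfx)$ be the state with $\dot\tau=1$, $(\bar\sfx,\bar\sfp,\bar\sfs)=(\sfx,\langle P\rangle,\langle S^*\rangle)$, and all other coordinates zero. From this state, $\tau=s$.

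Along a feasible path we have $s\dot c=(2+\mathrm i\omega)c$ and $c(1)=1$. Hence $c=s^{2+\mathrm i\omega}$ and $g=\gamma$. Conversely, these two functions are produced by deterministic controls bounded by $M$, and they satisfy the first requirement. With them, the second requirement is \eqref{phase}, and the third says that $w_0\in K(\sfx,P,S^*)$. The terminal cost is $\sfy_0$.

By Lemmas \ref{Lembed}(i) and \ref{Lrun}(ii), a feasible control on $\FF^0$ satisfies $(\sfx,\sfy_0)\in A$ almost surely. By Lemmas \ref{Lrun}(ii) and \ref{Lembed}(ii), every $\sfy$ with $(\sfx,\sfy)\in A$ is the cost of a feasible control. This proves the formula for $V^{\FF^0}$.

Next, Lemma \ref{Lrun}(iv) yields controls of cost zero whose states lie in $\Gamma$ on $[t_{k^*},1]$. The moment bound gives $D\le Ct_{k^*}$, so $\widehat V(0,\mathbf a(\sfx))=0$. Finally, taking $A=A'\times\{0\}$ with $A'$ analytic and not Borel shows that $V^{\FF^0}(0,\cdot)$ is not Borel measurable. \qed

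\appendix

\section{Proof of Lemma \ref{Lpen}}\label{AppA}

Let $U_k$ be increasing finite sets whose union is dense in $U$. Let $\mathcal U_k$ be the class of simple controls with values in $U_k$ on the $k$th dyadic partition $(s_i)$ of $[t,T]$. Write $x^{s,x;u}$ for the solution that starts from $x$ at time $s$ with the constant control $u$. Define $v^k_{2^k}=m$ and
\[
v^k_i(x)=\min_{u\in U_k}\E\Bigl[\int_{s_i}^{s_{i+1}}\bigl(l(s,x_s^{s_i,x;u},u)+\lambda d(x_s^{s_i,x;u},\Gamma)\bigr)\dd s+v^k_{i+1}(x_{s_{i+1}}^{s_i,x;u})\Bigr].
\]
These functions are Lipschitz and do not depend on the basis.

The increments after $s_i$ are independent of $\F_{s_i}$. Backward induction therefore gives
\[
\E[\tilde J(u)+\lambda\tilde D(u)\mid\F_t]\ge v_0^k(a),\qquad u\in\mathcal U_k.
\]
Equality holds for the feedback that selects the first minimizer at each step. This feedback is adapted to the increments after $t$, so $v_0^k(a)\ge V_\lambda(t,a)$. Since $\bigcup_k\mathcal U_k$ is dense, \eqref{cont} extends the inequality to all controls. \qed

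\section{Proof of Lemma \ref{Lnoise}}\label{AppB}

We first find $L$ and constants $\varsigma_k>0$ such that $Z_k/\varsigma_k$ converges in law to a standard normal variable along a subsequence. If $r\ge1$, take $L=B^1$.

Otherwise $\pi(E)=\infty$. Put $g_k=\int_0^{t_k}\gamma^2\dd s$ and $v_j=2^{-j^2}$. We choose disjoint sets $E_j$ of finite positive measure and set
\[
c_j=(v_j/\pi(E_j))^{1/2},\qquad\chi_0=\sum_jc_j\mathbf 1_{E_j}\in L^2(\pi).
\]
Given $E_1,\dots,E_{j-1}$, choose $k=k(j)>k(j-1)$ so large that
\[
t_k\sum_{i<j}\pi(E_i)\le\frac1j,\qquad\sqrt{t_k}\sum_{i<j}c_i\pi(E_i)\le\frac{\sqrt{v_j}}j.
\]
Then choose $E_j$ with $g_k\pi(E_j)\ge j^2\max\gamma^2$. This is possible because $\pi$ is infinite and $\sigma$-finite.

Put $\varsigma_k^2=v_jg_k$, and split $Z_k/\varsigma_k$ into the contributions of the sets $E_i$ with $i<j$, $i>j$ and $i=j$. With probability at least $1-1/j$, the first part has no jump. It then reduces to its compensator, whose absolute value is at most $1/j$ because $\int_0^{t_k}\gamma\,\dd s\le\sqrt{t_kg_k}$. The second part is centered with variance $\sum_{i>j}v_i/v_j\to0$. The third is a compensated Poisson integral with variance one and jumps bounded by $1/j$. By the L\'evy--Khintchine formula, it converges to a standard normal variable.

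In both cases, $Z_k\to0$ in probability. Choose $\varepsilon_j>0$ so that the standard normal law gives $[-\varepsilon_j,\varepsilon_j]$ mass less than $2^{-j-4}$. Inductively, pick $k_j$ in the subsequence so large that
\[
\PP(|Z_{k_j}|\le\varepsilon_j\varsigma_{k_j})\le2^{-j-4},\qquad|\E\sgn Z_{k_j}|\le\tfrac14,
\]
and, if $j\ge2$, also $\PP(|Z_{k_j}|\ge\varepsilon_{j-1}\varsigma_{k_{j-1}})\le2^{-j-3}$. Then $|Z_{k_j}|>|Z_{k_{j+1}}|$ outside an event of probability at most $2^{-j-3}$. This inequality implies $\xi_jZ_{k_j}>0$. Consequently $|\E\xi_j|\le\frac14+2^{-j-2}\le\frac12$, and both claims follow. \qed

\section{Existence of Weak Optimal Controls}\label{AppC}

For $\varphi\in C_c^\infty(\R^n)$, let
\[
\mathcal A^u\varphi(s,x)=\langle f,\nabla\varphi(x)\rangle+\tfrac12\Tr(\sigma\sigma^\top\nabla^2\varphi(x))+\int_E\bigl[\varphi(x+\chi)-\varphi(x)-\langle\chi,\nabla\varphi(x)\rangle\bigr]\pi(\dd e),
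\]
with the coefficients evaluated at $(s,x,u)$. Under Assumption \ref{A1}, this function is continuous in $(s,x,u)$. It is also bounded: for large $|x|$, its absolute value is at most $\|\varphi\|_\infty\,\pi(|\chi|\ge|x|/2)$, which is bounded by Chebyshev's inequality.

We use the equivalence of martingale problems and stochastic equations (\cite[Theorem II.2.42]{JS}, \cite{EL}, \cite[Chapter XIV]{Ja}) in the following form. \emph{Let $x$ be c\`adl\`ag and adapted with $x_t=a$, and let $u$ be predictable with values in $U$. If $\varphi(x_s)-\int_t^s\mathcal A^{u_{s'}}\varphi(s',x_{s'})\dd s'$ is a martingale for every $\varphi\in C_c^\infty(\R^n)$, then an extension of the filtered space carries a noise for which \eqref{sde} holds.}

\begin{proof}[Proof of Lemma \ref{Lweak}]
By the proof of Lemma \ref{Lzero}, there are controls $u^k$ with
\[
\limsup_kJ(u^k)\le\widehat V(t,a),\qquad D(u^k)\to0.
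\]
The moment bound and Aldous's criterion show that their states $x^k$ are tight in the Skorokhod space, and that limit points have no fixed times of discontinuity. The random measures $\delta_{u_s^k}(\dd u)\dd s$ take values in a compact space. Let $(x,\rho_s(\dd u)\dd s)$ be a joint limit in law. We equip it with the filtration it generates and choose $\rho$ predictable.

Since $\mathcal A^u\varphi$ is bounded and continuous, the martingale property passes to the limit. Thus
\[
\varphi(x_s)-\int_t^s\!\!\int_U\mathcal A^u\varphi(s',x_{s'})\rho_{s'}(\dd u)\dd s'
\]
is a martingale for every $\varphi$. Nonnegativity and continuity of the costs give
\[
\E\Bigl[\int_t^T\!\!\int_Ul(s,x_s,u)\rho_s(\dd u)\dd s+m(x_T)\Bigr]\le\widehat V(t,a),\qquad\E\int_t^Td(x_s,\Gamma)\dd s=0.
\]

Let $(\varphi_i)$ be dense in $C_c^\infty(\R^n)$ for the $C^2$ norm. The generator is linear in $(f,\sigma\sigma^\top,\nu)$. By Assumption \ref{A2}, the compact set
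\[
\Bigl\{\bigl((\mathcal A^u\varphi_i(s,x))_i,c\bigr)\Bigm|u\in U,\ l(s,x,u)\le c\le\max_Ul(s,x,\cdot)\Bigr\}\subset\R^{\mathbb N}\times\R
\]
is therefore convex. So it contains the barycenter of every probability that it carries. Filippov's measurable selection lemma now gives a predictable control $u$ such that, for all $i$,
\[
\mathcal A^{u_s}\varphi_i(s,x_{s-})=\int_U\mathcal A^u\varphi_i(s,x_{s-})\rho_s(\dd u),\qquad l(s,x_{s-},u_s)\le\int_Ul(s,x_{s-},u)\rho_s(\dd u).
\]
The first identity extends to all $\varphi\in C_c^\infty(\R^n)$ by density. The result quoted above gives a basis on which $x$ solves \eqref{sde} with the control $u$; on $[0,t]$ we add an independent noise. This control has $D(u)=0$ and $J(u)\le\widehat V(t,a)$. Equality follows from \eqref{lower}.
\end{proof}

\end{document}
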